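# Lossless Certificates of Optimal Codimension for Power Means of Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peregudin proved that a quadratic majorant of a sum of concave power means of positive semidefinite forms is certified by one linear matrix inequality (LMI), provided that an associated lower envelope is convex. We remove this hypothesis. For $K$ means in $m>K$ forms, a quadratic form is a majorant if and only if the space is covered by subspaces of codimension at most $m-K-1$ on which the LMI is solvable to any accuracy. This bound is independent of the dimension and cannot be lowered. The codimension is also bounded by an index of the lower envelope that vanishes exactly when the envelope is convex, so the earlier theorem is the case of index zero. For finite powers we determine all tuples for which a single LMI certifies every majorant. We also obtain an unconditional eigenvalue formula for the maximum on the unit sphere.

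## 1 Introduction

For positive weights $w_i$ with sum one, the weighted power mean of a nonnegative vector $a$ is
$$\operatorname{Mean}_{p,w}[a]=\Big(\sum_i w_ia_i^p\Big)^{1/p}.$$
It is extended by continuity to the boundary of the orthant and to $p\in\{0,-\infty\}$.

Partition $\{1,\dots,m\}$ into groups $\mathcal I_1,\dots,\mathcal I_K$, each with weights $w^k$ and a power $p_k\in[-\infty,1)$. Given nonzero real positive semidefinite $n\times n$ matrices $A=(A_1,\dots,A_m)$, put
$$f(a)=\sum_{k=1}^K\operatorname{Mean}_{p_k,w^k}\big[(a_i)_{i\in\mathcal I_k}\big],\qquad a(x)=(x^\top A_ix)_{i=1}^m,\qquad F(x)=f(a(x)).$$
A symmetric matrix $B$ is a *majorant* if $F(x)\le x^\top Bx$ for all $x$.

Let $q_k=p_k/(p_k-1)$, with $q_k=1$ if $p_k=-\infty$. Let $\mathcal A$ be the set of $\alpha\ge0$ whose $(q_k,w^k)$-mean over $\mathcal I_k$ equals one for every $k$. The classical formula [7]
$$f(a)=\inf_{\alpha\in\mathcal A}\sum_i\alpha_iw_ia_i \tag{1}$$
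shows that $B$ is a majorant whenever
$$M(\alpha):=\sum_i\alpha_iw_iA_i\preceq B\quad\text{for some }\alpha\in\mathcal A. \tag{2}$$
The main theorem of [1] states that a majorant $B$ satisfies (2) if the lower envelope
$$V_{A,B}(a)=\inf\{x^\top Bx\mid a(x)=a\}$$
is convex. This always holds for two forms and can fail for three. Here we ask:

*How much of the certificate (2) survives for arbitrary forms, and when does all of it survive?*

We give four results.

1. Every majorant is certified on a family of subspaces that cover $\mathbb R^n$ and have codimension at most $\min\{\nu,d-1\}$. Here $d\le\max\{1,m-K\}$ counts the free multipliers, and $\nu=0$ exactly when $V_{A,B}$ is convex (Theorem 4.1).
2. For $d\ge2$, at codimension at most $2d-3$, the covering can itself be certified by a characteristic class (Theorem 4.2). This gives an exact eigenvalue formula for any number of forms.
3. The bound $d-1$ is attained. For one mean of finite power, the worst codimension over all $B$ equals the largest value of $\nu$, for every tuple $A$ (Theorem 4.3).
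4. For finite powers, (2) holds for every majorant if and only if the groups that are not made of proportional forms lie in one two-dimensional space (Theorem 4.3). For these powers this answers the sharpness question posed in the introduction of [1].

Section 2 reviews earlier work, and Section 3 defines $\nu$ and $d$. Section 4 contains the theorems, Section 5 returns to the control problem of [1], and Section 6 lists what remains open.

## 2 Related Work

*Exactness of one LMI.* Yuan's lemma [18] treats the minimum of two forms, Yuan and Parrilo [17] their geometric mean, and [1] all concave power means. For three forms, exactness has been studied through convexity of the range [15, 12] and through tests on optimal solutions [4]. Topological sufficient conditions appear in [8]. When exactness fails, the estimates of [13, 17] keep a single LMI and lose a multiplicative factor. We lose no factor, and instead restrict the LMI to subspaces.

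*Multipliers with few negative eigenvalues.* Chen and Yuan [9] showed that if the maximum of three forms is nonnegative, then some convex combination has at most one negative eigenvalue. For more forms, the existence of one combination of small index can be read from the spectral sequence in [3]. Such conditions are necessary but not sufficient. Theorem 4.1 is an equivalence, because it places a large certified subspace through every point.

*Topology of quadratic inequalities.* Agrachev [2] and Agrachev and Lerario [3] compute the homology of systems of quadratic inequalities from the incidence set of multipliers and points, stratified by inertia. The proof of Lemma 4.1 uses this idea of theirs. For three inequalities whose forms have no common zero, Blekherman and Dunbar [5, Proposition 3.4] detect infeasibility by a definite combination or by a noncontractible loop of combinations with at most one nonpositive eigenvalue. This is the closest precedent for Corollary 4.1. The term "sweepout" and the Lusternik–Schnirelmann cup-product argument come from min-max theory; see [11].

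## 3 Certified Subspaces and the Index of the Lower Envelope

Write $\operatorname{ind}Q$ for the number of negative eigenvalues of $Q$. A nonzero subspace $H\subseteq\mathbb R^n$ is *certified* for $B$ if
$$\inf_{\alpha\in\mathcal A}\lambda_{\max}\big((M(\alpha)-B)|_H\big)\le0,$$
where $|_H$ denotes restriction of the quadratic form. Nonzero subspaces of certified subspaces are certified.

By (1), $B$ is a majorant exactly when all lines are certified. For a majorant, let $\kappa(A,B)$ be the least $r$ such that every point lies in a certified subspace of codimension at most $r$.

We also use the set $\mathcal A^+$, defined like $\mathcal A$ but with all group means at least one. It is a product of convex sets, since $q_k\le1$. By rescaling each group, every element of $\mathcal A^+$ dominates an element of $\mathcal A$.

Parts (a) and (c) below are the unconditional steps of the proof in [1].

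**Proposition 3.1.**

(a) $H$ is certified if and only if $f\big((\operatorname{tr}A_iX)_i\big)\le\operatorname{tr}BX$ for all $X\succeq0$ with range in $H$.

(b) The set of pairs $(B,H)$ with $H$ certified for $B$ is closed. In particular, the property $\kappa(A,B)\le r$ passes to limits in $B$.

(c) $\kappa(A,B)=0$ if and only if (2) holds.

*Proof.* For (a), apply the minimax theorem [16] to $\operatorname{tr}[(M(\alpha)-B)X]$. Here $\alpha$ ranges over $\mathcal A^+$, and $X$ over the compact convex set of positive semidefinite matrices of trace one with range in $H$. Then use (1).

Part (b) follows from (a), continuity of $f$, and compactness of Grassmannians.

For (c), note that $\mathcal A$ is closed. The function $\lambda_{\max}(M(\alpha)-B)$ has bounded sublevel sets in $\mathcal A$, because $0\ne A_i\succeq0$. Its infimum is therefore attained. ∎

Let $B\succeq0$ and $V=V_{A,B}$. Modulo the common kernel of all the matrices, $B+\sum_iA_i$ is positive definite. Hence $V$ is lower semicontinuous, and its finite values are attained.

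A vector $y$ is a *proximal subgradient* of $V$ at a point $a$ with $V(a)<\infty$ if, for some $c$ and all $a'$ near $a$,
$$V(a')\ge V(a)+y\cdot(a'-a)-c\|a'-a\|^2. \tag{3}$$
Taking $a'=ta$ with $t$ near one and using homogeneity gives
$$V(a)=y\cdot a. \tag{4}$$
The *index of the lower envelope* is
$$\nu(A,B)=\max\Big\{\operatorname{ind}\Big(B-\sum_iy_iA_i\Big)\ \Big|\ y\text{ is a proximal subgradient of }V\text{ at some point}\Big\}.$$
The set is nonempty, since $y=0$ is a proximal subgradient at $0$.

**Proposition 3.2.** $V_{A,B}$ is convex if and only if $\nu(A,B)=0$.

*Proof.* By (4), a proximal subgradient $y$ satisfies $B\succeq\sum_iy_iA_i$ exactly when (3) holds globally with $c=0$. This is always so if $V$ is convex. Conversely, if it is always so, then the proximal subdifferential is monotone. A proper lower semicontinuous function with monotone proximal subdifferential is convex [10]. ∎

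Let $s_k=\dim\operatorname{span}\{A_i\mid i\in\mathcal I_k\}$. Let $s$ be the dimension of the span of all matrices in groups with $s_k\ge2$. Define
$$d=\max\Big\{1,\ \min\Big\{\sum_k(s_k-1),\ s-1\Big\}\Big\}\le\max\{1,m-K\}.$$
The next statement shows that $d$ parameters suffice to describe the multipliers.

**Proposition 3.3.** Let $B$ be a majorant and $\varepsilon>0$. There are a convex polytope $C\subset\mathbb R^d$ and a continuous piecewise affine family of symmetric matrices $G(\beta)$, $\beta\in C$, such that:

(a) $x^\top G(\beta)x$ is concave in $\beta$ for every $x$;

(b) every $x\ne0$ satisfies $x^\top G(\beta)x>0$ for some $\beta$;

(c) for every $\beta$ there is $\alpha\in\mathcal A$ with $G(\beta)\preceq B+\varepsilon I-M(\alpha)$.

*Proof.* By (1) and compactness of the sphere, finitely many $\alpha^j\in\mathcal A$ satisfy
$$\min_jx^\top M(\alpha^j)x<x^\top(B+\varepsilon I)x\qquad(x\ne0).$$
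Let $\Pi_k$ be the convex hull of the matrices $\sum_{i\in\mathcal I_k}\alpha_i^jw_iA_i$. The sum $\sum_k\Pi_k$ contains every $M(\alpha^j)$ and is contained in $M(\mathcal A^+)$.

Consider any polytope $\Pi$ in a space of matrices $\mathcal L'\oplus\mathbb RS$, where $0\ne S\succeq0$. For $u$ in the projection of $\Pi$ to $\mathcal L'$, put
$$\tau(u)=\min\{t\mid u+tS\in\Pi\},\qquad P(u)=u+\tau(u)S.$$
The function $\tau$ is convex, continuous and piecewise affine. Thus $x^\top P(u)x$ is convex in $u$. Moreover $P(u)\in\Pi$, and every member of $\Pi$ dominates some $P(u)$.

Applying this construction to each $\Pi_k$ uses $\sum_k(s_k-1)$ parameters. If $s\ge2$, we may first add up the $\Pi_k$ with $s_k\ge2$, and then only $s-1$ parameters are used. Take the smaller count, and let $G$ be $B+\varepsilon I$ minus the sum of the resulting maps $P$. ∎

## 4 Main Results: Lossless Certificates

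### 4.1 Majorants of Grouped Power Means

**Theorem 4.1 (Losslessness in Bounded Codimension).** For any groups, weights and powers $p_k\in[-\infty,1)$, any tuple $A$, and any $B\succeq0$, the following are equivalent:

(i) $F(x)\le x^\top Bx$ for all $x\in\mathbb R^n$.

(ii) Every $x\in\mathbb R^n$ lies in a subspace that is certified for $B$ and has codimension at most
$$\min\{\nu(A,B),\ d-1\}.$$

The bound $\nu$ comes from a minimization involving the lower envelope. The bound $d-1$ rests on the following lemma.

Cohomology is taken with coefficients in $\mathbb Z_2$. We write $\omega$ for the generator of $H^1(\mathbb{RP}^{n-1})$ and for its pullbacks. We use the triangulation theorem and dimension theory for semialgebraic sets [6].

**Lemma 4.1.** Let $C$ and $G$ be as in Proposition 3.3. Let $N(\beta)$ be the span of the eigenvectors of $G(\beta)$ with negative eigenvalues. For $Z\subseteq C$ put
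$$E_Z=\{(\beta,[v])\in Z\times\mathbb{RP}^{n-1}\mid v\perp N(\beta)\}.$$
There is a compact semialgebraic set $Z\subseteq C$ such that $\dim Z\le d-1$, $\operatorname{ind}G\le d-1$ on $Z$, and $\omega^{n-1}\ne0$ in $H^{n-1}(E_Z)$.

*Proof.* Write $G=G_+-G_-$ for the decomposition into positive and negative parts. Both are continuous and semialgebraic in $\beta$. The condition $v\perp N(\beta)$ reads $G_-(\beta)v=0$, so $E_C$ is compact and semialgebraic. Let $\pi:E_C\to C$ be the projection.

*Step 1: the class is nonzero on $E_C$.* By Proposition 3.3(a), (b) and a partition of unity, there is a continuous map $b:\mathbb{RP}^{n-1}\to C$ with $x^\top G(b([x]))x>0$. Put $v(x)=G_+(b([x]))x$. Then $v$ is odd and $x^\top v(x)>0$, so the segment from $x$ to $v(x)$ avoids zero.

Thus $[x]\mapsto(b([x]),[v(x)])$ maps $\mathbb{RP}^{n-1}$ into $E_C$, and its second component is homotopic to the identity. It follows that $\omega^{n-1}\ne0$ on $E_C$.

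*Step 2: removing the cells of dimension $d$.* Triangulate $C$ semialgebraically so that $\operatorname{ind}G$ is constant on each open simplex. Let $C'$ be the $(d-1)$-skeleton.

On an open $d$-simplex $\Delta$ of index $j$, the matrix $G_-$ has constant rank. Its kernel is then a vector bundle over $\Delta\cong\mathbb R^d$, which is trivial. So $E_\Delta\cong\Delta\times\mathbb{RP}^{n-j-1}$, and
$$H^{n-1}(E_C,E_{C'})=\bigoplus_\Delta H_c^{n-1}(E_\Delta).$$

By the Künneth formula, each nonzero summand is generated by $\pi^*u_\Delta\smile\omega^{n-1-d}$, where $u_\Delta\in H^d(C,C')$ is the class of $\Delta$. The image of $u_\Delta$ in $H^d(C)$ is zero, because $C$ is contractible and $d\ge1$. Hence all these generators map to zero in $H^{n-1}(E_C)$.

By the exact sequence of the pair, the restriction $H^{n-1}(E_C)\to H^{n-1}(E_{C'})$ is injective.

*Step 3: removing large indices.* Let $Z=\{\beta\in C'\mid\operatorname{ind}G(\beta)\le d-1\}$. This set is closed, since the index is lower semicontinuous. We have
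$$\dim(E_{C'}\setminus E_Z)\le(d-1)+(n-d-1)=n-2.$$
Therefore $H^{n-1}(E_{C'},E_Z)=0$, and restriction to $E_Z$ is again injective in degree $n-1$. ∎

*Proof of Theorem 4.1.* The implication (ii) ⇒ (i) follows from (1). Assume (i).

*Proof of $\kappa(A,B)\le d-1$.* Fix $\varepsilon>0$ and take $G$ and $Z$ as above. The projection $E_Z\to\mathbb{RP}^{n-1}$ is onto, because $\omega^{n-1}$ vanishes on the complement of a point.

So every $x$ lies in $N(\beta)^\perp$ for some $\beta\in Z$. This subspace has codimension at most $d-1$, and $G(\beta)\succeq0$ on it. By Proposition 3.3(c) it is certified for $B+\varepsilon I$. Let $\varepsilon\to0$ and use Proposition 3.1(b).

*Proof of $\kappa(A,B)\le\nu(A,B)$.* Fix a unit vector $x_0$ and $\varepsilon>0$. Put $a_0=a(x_0)$ and $\mathbf 1=(1,\dots,1)$.

By (1) and compactness of the simplex, there is a convex hull $Y$ of finitely many vectors $(\alpha_iw_i)_i$, with $\alpha\in\mathcal A$, such that
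$$\min_{y\in Y}y\cdot a\le f(a)+\varepsilon\,\mathbf 1\cdot a\qquad(a\ge0).$$
Choose $\eta>0$ with $\eta\|y\|^2<\varepsilon$ on $Y$, and define
$$g(u)=\min_{y\in Y}\big(y\cdot u+\eta\|y\|^2\big),\qquad\Phi(a)=V(a)+2\varepsilon\,\mathbf 1\cdot a-g(a-a_0).$$
The function $g$ has a Lipschitz gradient, equal to the unique minimizer $y$.

By (i), $V\ge f$ on the domain of $V$. Also $y\cdot a_0\ge0$ on $Y$. Hence $\Phi(a)\ge\varepsilon\,\mathbf 1\cdot a-\varepsilon$ on that domain. Being lower semicontinuous, $\Phi$ attains its minimum at some $\bar a$.

Put $y=\nabla g(\bar a-a_0)\in Y$. Minimality and the Lipschitz gradient show that $y-2\varepsilon\mathbf 1$ is a proximal subgradient of $V$ at $\bar a$. Consequently
$$Q=B+2\varepsilon\sum_iA_i-\sum_iy_iA_i\quad\text{satisfies}\quad\operatorname{ind}Q\le\nu(A,B).$$
By (4), $V(\bar a)+2\varepsilon\,\mathbf 1\cdot\bar a=y\cdot\bar a$. Since $g(0)\ge0$, we obtain
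$$y\cdot a_0-\eta\|y\|^2=\Phi(\bar a)\le\Phi(a_0)\le x_0^\top Bx_0+2\varepsilon\,\mathbf 1\cdot a_0.$$

Thus the form $Q+\varepsilon I$ is positive at $x_0$, and it has at least $n-\nu(A,B)$ positive eigenvalues. By Sylvester's law of inertia, it is positive definite on a subspace through $x_0$ of codimension at most $\nu(A,B)$.

Since $\sum_iy_iA_i\in M(\mathcal A^+)$, this subspace is certified for $B+2\varepsilon\sum_iA_i+\varepsilon I$. Let $\varepsilon\to0$ and use Proposition 3.1(b). ∎

*Remark.* If $V_{A,B}$ is convex, Propositions 3.2 and 3.1(c) turn (ii) into (2). This is the main theorem of [1].

*Remark.* Let $C_1,\dots,C_m$, with $m\ge2$, be arbitrary symmetric matrices. Take $K=1$, $p=-\infty$, $B=RI$ and $A_i=RI-C_i$ with $R$ large. Here $\mathcal A$ is compact, so the infimum defining a certified subspace is attained.

It follows that $\max_ix^\top C_ix\ge0$ for all $x$ if and only if every point lies in a subspace of codimension at most $m-2$ on which a convex combination of the $C_i$ is positive semidefinite. For $m=2$ this is Yuan's lemma. For $m=3$ it implies the theorem of [9].

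### 4.2 Sweepouts and the Three-Term Certificate

To use statement (ii), one must know that the subspaces cover $\mathbb R^n$. The covering can be made to follow from a topological invariant of the family.

An *$r$-sweepout* is a continuous family $(H_\sigma)_{\sigma\in\Sigma}$ of subspaces of codimension $r$, over a compact $r$-dimensional polyhedron $\Sigma$, such that the bundle $H^\perp$ has nonzero top Stiefel–Whitney class.

Every continuous section of such a bundle has a zero [14]. Applied to the orthogonal projection of a fixed $x$ onto $H_\sigma^\perp$, this gives
$$\bigcup_{\sigma\in\Sigma}H_\sigma=\mathbb R^n. \tag{5}$$

If $d=1$, Theorem 4.1 already gives (2). The next theorem treats the other cases.

**Theorem 4.2 (Sweepout Certificate).** Let $d\ge2$ and $r=\min\{2d-3,\ n-1\}$. Then $B$ is a majorant if and only if, for every $\varepsilon>0$, there is an $r$-sweepout whose members are all certified for $B+\varepsilon I$.

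*Proof.* Sufficiency follows from (5). Let $B$ be a majorant, and let $\gamma$ be the tautological line bundle on $\mathbb{RP}^{n-1}$.

If $r=n-1$, take the family of all lines. It is a sweepout, since $\gamma^\perp$ has total class $(1+\omega)^{-1}$.

Now let $r=2d-3<n-1$, and take $G$ and $Z$ from Proposition 3.3 and Lemma 4.1. The union of the projectivizations of $N(\beta)$, over $\beta\in Z$, is semialgebraic of dimension at most $(d-1)+(d-2)=r$. Hence a generic subspace $W$ of codimension $r+1$ satisfies $W\cap N(\beta)=0$ for all $\beta\in Z$.

The kernel of $(G(\beta)+\varepsilon I)_+$ lies in $N(\beta)$. Therefore the spaces
$$W_\beta=(G(\beta)+\varepsilon I)_+W$$
form a trivial bundle of rank $n-r-1$ over $Z$. Let
$$\Sigma=\{(\beta,[v])\in E_Z\mid v\perp W_\beta\}.$$

This compact semialgebraic set is the zero set of a section of $n-r-1$ copies of $\gamma$. So $\omega^{n-r-1}$ vanishes on $E_Z\setminus\Sigma$. If $\omega^r$ vanished on $\Sigma$, it would vanish on an open neighborhood of $\Sigma$. The product $\omega^{n-1}$ would then vanish on $E_Z$, contrary to Lemma 4.1. Thus $\omega^r\ne0$ on $\Sigma$.

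For $\sigma=(\beta,[v])\in\Sigma$ put $H_\sigma=W_\beta\oplus\mathbb Rv$. This bundle is the sum of a trivial bundle and $\gamma$. Hence $H^\perp$ has rank $r$ and top class $\omega^r\ne0$. The class stays nonzero on the $r$-skeleton of a triangulation of $\Sigma$, which gives an $r$-sweepout.

Both $W_\beta$ and $v$ lie in the span of the eigenvectors of $G(\beta)+\varepsilon I$ with positive eigenvalues. So $H_\sigma$ is certified for $B+2\varepsilon I$. As $\varepsilon$ was arbitrary, the proof is complete. ∎

For $d=2$ the certificate can be written without topology. This covers any mean of three forms and any sum of two means of two forms each.

**Corollary 4.1 (Three-Term Certificate).** Let $d\le2$. Then $B$ is a majorant if and only if, for every $\varepsilon>0$, there are $\alpha^1,\dots,\alpha^J\in\mathcal A$ and vectors $u_0,\dots,u_J$ with $u_J=-u_0$ such that
$$M(\alpha^j)\preceq B+\varepsilon I+\tfrac12\big(u_{j-1}u_j^\top+u_ju_{j-1}^\top\big),\qquad j=1,\dots,J.$$

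*Proof.* Since $u_J=-u_0$, every $x$ has $(u_{j-1}^\top x)(u_j^\top x)\le0$ for some $j$. This proves sufficiency.

For necessity with $d=1$, use (2) and $u_j=0$. If $d=2$, Theorem 4.2 gives a continuous path of unit vectors $u(t)$ with $u(1)=-u(0)$, such that each $u(t)^\perp$ is certified for $B+\varepsilon I/2$.

A form that is positive definite on $u^\perp$ becomes positive definite after adding a large multiple of $uu^\top$. By compactness, there are $R,\delta>0$ such that every $t$ admits $\alpha\in\mathcal A$ with
$$B+\varepsilon I-M(\alpha)+R\,u(t)u(t)^\top\succeq\delta I.$$
Choose a partition of $[0,1]$ with $R\|u(t_j)-u(t_{j-1})\|\le\delta$, and put $u_j=\sqrt R\,u(t_j)$. ∎

### 4.3 Optimality and the Sharp Tuples

Let $\kappa^*(A)$ be the maximum of $\kappa(A,B)$ over all majorants $B$. Thus $\kappa^*(A)=0$ means that every majorant satisfies (2), which is the notion of sharpness in [1].

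**Theorem 4.3 (Converse).** Suppose that all powers are finite.

(a) For any groups, weights and powers with $m-K\ge2$, and any $n\ge m-K$, there is a tuple with $\kappa^*(A)=d-1=m-K-1$.

(b) For every tuple, $\kappa^*(A)=0$ if and only if $s\le2$.

(c) If $K=1$, then for every tuple $\kappa^*(A)=\max_{B\succeq0}\nu(A,B)$.

All three parts use one obstruction. Let $L$ be a subspace with $\dim L\ge2$, and let $x\in L$ be a unit vector with all $a_i(x)>0$. For $i,j$ in the same group put
$$D_{ij}(v)=\frac{a_i(v)}{a_i(x)}-\frac{a_j(v)}{a_j(x)}.$$
Call $(L,x)$ *rigid* if, for some $c>0$,
$$\sum D_{ij}(v)^2\ge c\operatorname{dist}(v,\mathbb Rx)^2\quad\text{for all unit vectors }v\in L.$$

**Lemma 4.2.** If all powers are finite and $(L,x)$ is rigid, then some majorant $B\succ0$ has $\kappa(A,B)\ge\dim L-1$.

*Proof.* The function $f$ is smooth near $a(x)$. Put $T=\sum_i\partial_if(a(x))A_i$.

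For one group, consider the tangent linear function of its mean at $a(x)$, minus the mean. This difference is nonnegative, convex and homogeneous of degree one. Since $-\infty<p_k<1$, its Hessian at $a(x)$ is positive definite transversally to the ray through $a(x)$. By convexity it vanishes only on that ray. By compactness and homogeneity, on bounded parts of the orthant it is at least a positive multiple of the squared distance to the ray.

Summing over the groups gives $v^\top Tv-F(v)\ge c_1\sum D_{ij}(v)^2$ for unit $v$, with $c_1>0$. So, for some $c_2>0$, the quadratic form
$$B_L(v)=v^\top Tv-c_2\operatorname{dist}(v,\mathbb Rx)^2$$
majorizes $F$ on $L$.

Let $h\in L$ be a unit vector orthogonal to $x$, and let $X_t=xx^\top+thh^\top$ with $t>0$. Then
$$f\big((\operatorname{tr}A_iX_t)_i\big)=\operatorname{tr}TX_t+O(t^2),\qquad\operatorname{tr}B_LX_t=\operatorname{tr}TX_t-c_2t.$$
By Proposition 3.1(a), no plane in $L$ through $x$ is certified for $B_L$. By closedness and compactness, the same holds for $B_L+\varepsilon I_L$ with some $\varepsilon>0$.

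This last form strictly majorizes $F$ on the unit sphere of $L$. By compactness, $B=(B_L+\varepsilon I_L)\oplus RI_{L^\perp}$ is a majorant on $\mathbb R^n$ for large $R$. Any subspace through $x$ of codimension at most $\dim L-2$ contains a plane of $L$ through $x$. It is therefore not certified for $B$. ∎

*Proof of Theorem 4.3(a).* Put $e=m-K$ and write $v=(h,z)\in\mathbb R^{e-1}\times\mathbb R$. Let one form in each group be $\|v\|^2$. Let the remaining $e$ forms be
$$\|v\|^2+zh_1,\quad\dots,\quad\|v\|^2+zh_{e-1},\quad\|v\|^2+\|h\|^2.$$
They are positive definite, and $d=e$.

At $x=(0,1)$, the forms $D_{ij}$ include $zh_1,\dots,zh_{e-1}$ and $\|h\|^2$. Their squares sum to $\|h\|^2$ on the unit sphere, so $(\mathbb R^e,x)$ is rigid. Pad the matrices with zeros if $n>e$. Lemma 4.2 and Theorem 4.1 give $\kappa^*(A)=e-1$.

*Proof of (b).* If $s\le2$, then $d=1$ and Theorem 4.1 applies. Let $s\ge3$.

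We first show that three linearly independent positive semidefinite forms remain independent on some plane. After removing their common kernel and changing coordinates, their span is $\operatorname{span}\{I,P,Q\}$.

- If $PQ\ne QP$, there are eigenvectors $u,v$ of $P$ with distinct eigenvalues and $u^\top Qv\ne0$. The plane they span works.
- If $PQ=QP$, diagonalize both. On three suitable coordinates the span restricts to $\operatorname{span}\{x_1^2,x_2^2,x_3^2\}$. The plane $x_1+x_2+x_3=0$ in these coordinates works.

Independence of restrictions is a Zariski-open condition on the plane. Let $\mathcal L_k$ be the span of the $k$th group restricted to a generic plane $L$. Then no $A_i$ vanishes on $L$, and $\dim\mathcal L_k\ge2$ whenever $s_k\ge2$. Moreover, these $\mathcal L_k$ together span all forms on $L$.

For a unit vector $x\in L$ with all $a_i(x)>0$, the forms $D_{ij}$ of group $k$ span the members of $\mathcal L_k$ that vanish at $x$. We choose $x$ so that the $D_{ij}$ of all groups span the whole two-dimensional space of forms vanishing at $x$.

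This is automatic if some $\mathcal L_k$ has dimension three. Otherwise, two of the $\mathcal L_k$ are distinct two-dimensional spaces meeting in a line $\mathbb RD$, and it suffices to require $D(x)\ne0$.

In orthonormal coordinates $(h,z)$ with $x=(0,1)$, both $zh$ and $h^2$ are then combinations of the $D_{ij}$. So $(L,x)$ is rigid, and $\kappa^*(A)\ge1$.

*Proof of (c).* Theorem 4.1 gives "≤". For the converse, let $y$ be a proximal subgradient of some $V_{A,B}$ at $a$. Suppose that $Q=B-\sum_iy_iA_i$ has index $j\ge1$, and let $x$ attain $V_{A,B}(a)$.

By (3) and (4), we have $x^\top Qx=0$, and
$$v^\top Qv\ge-c\|a(v)-a\|^2\quad\text{whenever }a(v)\text{ is near }a. \tag{6}$$
Taking $v=x+th$ with $t\to0$ gives $Qx=0$. Also $a\ne0$, since otherwise $v=th$ would give $Q\succeq0$. By homogeneity we may assume $\|x\|=1$.

Let $L$ be the span of $x$ and the eigenvectors of $Q$ with negative eigenvalues, so that $\dim L=j+1$. From (6),
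$$\operatorname{dist}(v,\mathbb Rx)\le c'\|a(v)-a\|\quad\text{for }v\in L\text{ with }a(v)\text{ near }a. \tag{7}$$
If $v\in L$ and $a(v)=0$, then $a(x+v)=a$. So $v\in\mathbb Rx$ by (7), and hence $v=0$.

Therefore $\varphi([v])=a(v)/(\mathbf 1\cdot a(v))$ is smooth on the projective space of $L$. Apply (7) to $v$ normalized by $\mathbf 1\cdot a(v)=\mathbf 1\cdot a$. It shows that $\varphi$ has injective differential at $[x]$ and takes the value $\varphi([x])$ nowhere else.

By compactness, these two properties together persist under a small rotation of the pair $(L,x)$. We may thus assume that all $a_i(x)>0$. As $K=1$, the sum $\sum D_{ij}(v)^2$ is comparable to $\|\varphi([v])-\varphi([x])\|^2$ on the unit sphere of $L$. The two properties now say that $(L,x)$ is rigid, so $\kappa^*(A)\ge j$. ∎

*Remark.* For one mean of finite power, the following are therefore equivalent:

- every majorant satisfies (2);
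- $V_{A,B}$ is convex for every $B\succeq0$;
- the $A_i$ span at most two dimensions.

In this uniform sense the hypothesis of [1] is necessary.

Part (b) does not extend to $p=-\infty$, as any tuple with $A_1\preceq A_i$ for all $i$ shows. The codimension $m-2$, however, is still optimal there.

**Example 4.1 (The minimum).** Let $m\ge3$ and $v=(h,z)\in\mathbb R^{m-2}\times\mathbb R$. Choose linear forms $\ell_1,\dots,\ell_{m-1}$ with $\min_j\ell_j(h)\le-\|h\|$, for instance from the vertices of a large simplex centered at zero. For large $R$ put $B=RI$ and
$$a_j(v)=R\|v\|^2+z\ell_j(h)+\|h\|^2\quad(j<m),\qquad a_m(v)=R\|v\|^2+z^2-\|h\|^2.$$

If $|z|\le\|h\|$, then $a_m(v)\le R\|v\|^2$. Otherwise $z\ell_j(h)\le-\|h\|^2$ for some $j$. So $B$ majorizes $\min_ia_i$.

Every plane through $x=(0,1)$ contains a unit vector $u=(h,0)$. The matrix $X=xx^\top+\frac12uu^\top$ satisfies $\operatorname{tr}(A_i-B)X=\frac12$ for all $i$. Hence no such plane is certified, and $\kappa(A,B)=m-2$.

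### 4.4 The Maximum on the Unit Sphere

If $d=1$ or $V_{A,I}$ is convex, then $\max_{\|x\|=1}F(x)=\inf_\alpha\lambda_{\max}(M(\alpha))$, as in [1]. The next formula needs no convexity.

**Corollary 4.2 (Eigenvalue Formula).** Let $d\ge2$ and $r=\min\{2d-3,\ n-1\}$. Then
$$\max_{\|x\|=1}F(x)=\inf_{(H_\sigma)}\ \sup_{\sigma}\ \inf_{\alpha\in\mathcal A}\ \lambda_{\max}\big(M(\alpha)|_{H_\sigma}\big),$$
where the first infimum is over all $r$-sweepouts.

*Proof.* Let $t$ be the left side. By (1) and (5), every sweepout gives a value of at least $t$. Theorem 4.2 with $B=tI$ gives sweepouts of value at most $t+\varepsilon$ for every $\varepsilon>0$. ∎

## 5 An Application to Optimal Control

*Problem.* The coincident-excitation problem in [1, Section 5] maximizes $F(x)=\prod_{i=1}^m(x^\top Q_ix)^{w_i}$ over the states that a controllable linear system can reach with unit input energy. It is shown there that the optimal value is
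$$J^\star=\max_{\|z\|=1}F(P^{1/2}z),$$
where $P\succ0$ is the controllability Gramian. It is also shown that a convex eigenvalue program computes $J^\star$ under lower-envelope convexity.

*Consequences.* We have $J^\star\le t$ exactly when $tP^{-1}$ is a majorant of $F$. Theorems 4.1 and 4.2 thus certify every valid performance bound, for any number of factors. For three factors, Corollary 4.1 does so to any accuracy by finitely many matrix inequalities.

For fixed $Q_i$, the convex program of [1] is exact for every controllable system if and only if the $Q_i$ span at most two dimensions. Sufficiency is the case $d=1$.

For necessity, the proof of Theorem 4.3(b) gives a majorant $B\succ0$ that violates (2). The system $\dot x=B^{-1/2}u$ on $[0,1]$, with unweighted energy, has Gramian $B^{-1}$. For this system $J^\star\le1$, while the value of the convex program exceeds one.

## 6 Conclusions

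The power-mean certificate is lossless for arbitrary forms once it is read on subspaces of codimension $\min\{\nu,d-1\}$. Lower-envelope convexity is the case $\nu=0$, and the two-form theorem is an instance of $d=1$. For finite powers, $d=1$ is also necessary for one LMI to certify all majorants.

Three questions are not settled here.

1. The least codimension that always admits a sweepout lies between $d-1$ and $2d-3$. These bounds agree only for $d=2$.
2. We have not classified the sharp tuples when some power is $-\infty$.
3. The proofs establish existence, and give no efficient method for finding the certified subspaces.
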